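# NEAR-OPTIMAL EVERY-ROUND STATIONARITY FOR DECENTRALIZED ONLINE NON-CONVEX OPTIMIZATION IN LOW AND HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local regret bounds for decentralized online non-convex optimization (D-ONO) show that an agent's decision is nearly stationary in a typical round. This paper asks what can be guaranteed in every round. We consider $n$ agents on a graph of diameter $D$, with bounded smooth losses that change by at most $\nu$ per round. Each agent makes one gradient query of variance $\sigma^2$ per round, possibly away from its decision. The tracking error is the limit superior, over rounds, of the expected squared gradient norm.

In dimension $d\ge 1000+8\log_2 n$, the minimax tracking error is of order $\sqrt{D\nu}+(\sigma^2\nu/n)^{1/3}$, and restarting from scratch attains it. This is polynomially worse than the time-averaged rate $D\nu+\sigma\sqrt{\nu/n}$. In dimension $d\le3$, a pipelined trapping algorithm attains the time-averaged rate in every round after a warm-up. Under sufficiently large noise it does so up to $d=5$.

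These rates hold up to logarithmic factors and are capped at a constant. The lower bounds cover all randomized algorithms. They match on graphs, such as rings, in which two quarters of the agents are $\Omega(D)$ apart. The intermediate dimensions remain open.

## 1 INTRODUCTION

In D-ONO, agent $i$ plays $\mathbf x_{i,t}$ in round $t$, queries its local loss $f_{i,t}$, and exchanges messages with its neighbors. Its decision is judged by the gradient of the global loss $f_t=\frac1n\sum_i f_{i,t}$. Anonymous (2026) gave near-optimal bounds on the individual local regret $\sum_t\|\nabla f_t(\mathbf x_{i,t})\|^2$. For losses that move by $\nu$ per round, their algorithm ADGT has long-run average error $\tilde O(\rho^{-1/2}\nu+\sigma\sqrt{\nu/n})$, where $\rho$ is the spectral gap.

An average says little about the model deployed in a particular round. A slow drift can destroy the local minimum that the agents occupy and force a long descent. The drift pays for that descent only in an amortized sense. Can the agents prepare for such events, so that a good decision is always available? The answer depends on the dimension.

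- **High dimension.** For $d\ge1000+8\log_2n$, no randomized algorithm beats periodic restarts by more than a power of $\log(2n)$, on graphs with two quarters of the agents $\Omega(D)$ apart. The required dimension does not depend on the horizon, the drift or the noise. For a single learner the bound is tight up to a universal constant.
- **Low dimension.** For $d\le3$, Pipelined Decentralized Trapping (PDT) attains the time-averaged rate in every round after a warm-up, up to logarithms. The same holds for $d\le5$ under large noise.
- **Generality.** The upper bounds restrict only the drift of the global loss, and the lower bounds make no linear-span assumption. Anonymous (2026) asked for both relaxations for local regret. Here they are obtained for the tracking error.

Table 1: Squared gradient norm for $L=M=1$, omitting logarithms and the cap at a constant. Lower bounds have the separation $D_0$ of Section 2.1 in place of $D$.

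| Criterion | Dimension | Upper bound | Lower bound |
|---|---|---|---|
| time average (Anonymous, 2026) | any | $\rho^{-1/2}\nu+\sigma\sqrt{\nu/n}$ | linear-span methods, $d$ growing with $T$ |
| every round | $d\le3$ | $D\nu+\sigma\sqrt{\nu/n}$ (Theorem 4.2) | same (Theorem 5.1) |
| every round | $d=4,5$ | $D\nu+\sigma\sqrt{\nu/n}+\nu^{2/(d-1)}$ (Theorem 4.2) | first two terms (Theorem 5.1) |
| every round | $d\ge1000+8\log_2n$ | $\sqrt{D\nu}+(\sigma^2\nu/n)^{1/3}$ (Theorem 4.1) | same (Theorem 5.2) |

### 1.1 Related Work

**Online and time-varying optimization.** Local regret is due to Hazan et al. (2017), and its unsmoothed form to Guan et al. (2024). Hallak (2026) studies a stationarity-based regret for composite problems. These criteria are cumulative. Asymptotic tracking error is the usual criterion in time-varying optimization, mostly under convexity (Simonetto et al., 2020). We know of no earlier matching bounds on it for general smooth non-convex losses.

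**Stationary points in low dimension.** Following Vavasis (1993), Bubeck & Mikulincer (2020) and Hollender & Zampetakis (2023) trap a stationary point of a fixed function in shrinking boxes. Zhou et al. (2026) and Ou & Wang (2026) trap without function values. Our refinement step is a variant of these methods, with the cone penalty of Ekeland (1974). The new observation is that coarse steps tolerate old data and can therefore be shared across time. The schedule resembles background rebuilding in data structures (Overmars & van Leeuwen, 1981).

**Lower bounds.** The static bounds of Carmon et al. (2020) and Arjevani et al. (2023) need growing dimension. With exact oracles, gradient descent is now known to be optimal for $d\ge7$ (arXiv:2612.39689), and up to logarithms for $d\ge6$ (arXiv:2612.42959). We claim no priority for static hardness in fixed dimension. Tracking needs more, because the hard function must be assembled slowly while the agents query it. We borrow the Bernoulli oracle of Arjevani et al. (2023) and the splitting of a chain between distant agents (Scaman et al., 2017; Lu & De Sa, 2021). Hollender & Zampetakis (2023) used periodic copies to hide both minima and maxima in the plane.

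### 1.2 Paper Organization

Section 2 defines the problem and Section 3 the algorithms. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. Complete proofs are in Appendices A and B.

## 2 PRELIMINARIES

### 2.1 Notations and Assumptions

The agents are the vertices of a connected undirected graph of diameter $D$. Its *separation* $D_0\le D$ is the largest distance between two disjoint sets $S_0,S_1$ of at least $n/4$ agents each. For $n=1$ we set $D=D_0=1$. Paths, rings and the ring lattices used by Anonymous (2026) all have $D_0=\Theta(D)$. The letters $C,c$ denote positive universal constants that may change between lines. The losses are fixed in advance.

**Assumption 2.1.** Each $f_{i,t}:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $|f_{i,t}|\le M$.

**Assumption 2.2.** For all $i,t$, $\sup_{\mathbf x}|f_{i,t+1}(\mathbf x)-f_{i,t}(\mathbf x)|\le\nu$, where $0<\nu\le M$.

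**Assumption 2.3.** A query returns an unbiased estimate of the current local gradient with mean squared error at most $\sigma^2$. The oracle's randomness is independent across agents and rounds. Exact gradients correspond to $\sigma=0$.

### 2.2 Individual Tracking Error and Algorithm Class

The tracking error of agent $i$ is
$$\mathcal E_i:=\limsup_{t\to\infty}\mathbb E\|\nabla f_t(\mathbf x_{i,t})\|^2 .$$

**Definition 2.4 (Decentralized algorithms).** In each round, every agent plays a point, queries its oracle at one possibly different point, and sends arbitrary messages to its neighbors. It may use its own history, shared randomness, the graph, and $L,M,\nu,\sigma$.

## 3 ALGORITHMS

In both algorithms all agents query the same point in the same round. The answers are summed up a breadth-first tree and broadcast back, as in Tyurin & Richtárik (2024). With pipelining, this uses one vector per edge, direction and round. By round $t+2D$, every agent has the average answer $\bar{\mathbf g}_t$ of round $t$. It is unbiased for $\nabla f_t$ and has variance at most $\sigma^2/n$.

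**Algorithm 1 Restarted Decentralized Gradient descent (RDG)**

Input: integers $b,N$. In each epoch of $H=N(b+2D)$ rounds:

1. Set $\mathbf x^0=\mathbf 0$.
2. For $j=0,\dots,N-1$, query $\mathbf x^j$ for $b$ rounds and wait $2D$ rounds. Set $\mathbf x^{j+1}=\mathbf x^j-\hat{\mathbf g}_j/L$, where $\hat{\mathbf g}_j$ is the mean answer.
3. Throughout the next epoch, play a uniformly random one of $\mathbf x^0,\dots,\mathbf x^{N-1}$.

The second algorithm maintains certificates. For $\epsilon^2\le LM$, put
$$K=LM/\epsilon^2,\qquad J=\lceil\log_2(5K)\rceil,\qquad R_j=2^j\epsilon/L .$$
A *trap of order $j$* for $f$ is a triple $(Q,\mathbf x,P)$. Here $Q$ is an axis-parallel cube of side $R_j$, the *pivot* $\mathbf x$ lies in $Q$, the function $P$ is $(J-j+1)\epsilon$-Lipschitz, and
$$(f+P)(\mathbf y)\ge(f+P)(\mathbf x)+\epsilon R_j/16\quad\text{for all }\mathbf y\in\partial Q. \tag{1}$$
The *initial trap* has order $J$, a cube centered at the pivot $\mathbf 0$, and $P=\epsilon\|\cdot\|$.

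To *refine* a trap, let $\Sigma$ be the union of the $7d$ hyperplane sections that cut the sides of $Q$ into eighths. Integrate gradients to obtain an estimate $\hat f$ with
$$|\hat f(\mathbf y)-(f(\mathbf y)-f(\mathbf x))|\le\epsilon R_j/64\quad\text{on }\Sigma\cup\{\mathbf x\}. \tag{2}$$
Let $\mathbf x'$ minimize $\hat f+P$ on this set, and put $P'=P+\epsilon\|\cdot-\mathbf x'\|$. In coordinates where $Q=[0,8]^d$, put
$$Q'=\prod_l[i_l,i_l+4],\qquad i_l=\min\{4,\max\{0,\lfloor x'_l\rfloor-1\}\}.$$
The result is $(Q',\mathbf x',P')$.

**Algorithm 2 Pipelined Decentralized Trapping (PDT)**

Input: $\epsilon$ and an integer $\tau$. Let $\tau_j=2^j\tau$. The blocks of order $j$ are the intervals $[k\tau_j,(k+1)\tau_j)$.

1. Give the initial trap to every block of order $J$.
2. For a block of order $j<J$ starting at round $a$, refine the trap of the block of order $j+1$ that contains it. Do this during $[a-2\tau_j,a-\tau_j)$, querying only in rounds congruent to $j$ modulo $J$.
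3. In round $t$, play the pivot of the block of order $0$ that contains $t$.

Until a decision is available, both algorithms play $\mathbf 0$.

## 4 TRACKING ERROR ANALYSIS

Both theorems use Assumption 2.3. They need Assumptions 2.1 and 2.2 only for the global losses $f_t$.

### 4.1 RDG in Any Dimension

**Theorem 4.1.** *For suitable $b,N$, every agent $i$ and all $t\ge CM/\nu$, RDG satisfies*
$$\mathbb E\|\nabla f_t(\mathbf x_{i,t})\|^2\le C\min\Big\{LM,\ L\sqrt{DM\nu}+\Big(\frac{\sigma^2L^2M\nu}{n}\Big)^{1/3}\Big\}.$$

*Proof sketch.* An epoch is a run of biased SGD on the future loss $f_t$. The squared bias is $O(L\nu H)$, which we balance against the optimization error.

### 4.2 PDT in Low Dimension

**Theorem 4.2.** *Let $d\le5$, and set $a_d=1$ for $d\le3$, $a_4=2/3$ and $a_5=1/2$. For suitable $\epsilon,\tau$, every agent $i$ and all $t\ge CM/\nu$, PDT satisfies*
$$\mathbb E\|\nabla f_t(\mathbf x_{i,t})\|^2\le C\log^8\!\Big(\frac{2M}\nu\Big)\Big(DL\nu+\sigma\sqrt{\frac{L\nu}n}+LM\Big(\frac\nu M\Big)^{a_d}\Big).$$
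*If $\sigma=0$, the algorithm and the bound are deterministic.*

*Proof sketch.* A refinement at side length $R$ tolerates value errors proportional to $R$, so its data remain usable for a time proportional to $R/\nu$. With exact gradients its cost grows like $R^{\max\{1,(d-1)/2\}}$, up to logarithms. For $d\le3$, all scales can therefore be refreshed at about the same cost per round. The extra cost of noise grows like $R^{(d-3)_+/2}$, which is affordable up to $d=5$.

**Remark 4.3.** The gain does not come from a faster static solver. Under a bounded initial gap, deterministic gradient-only methods cannot beat gradient descent even for $d=1$ (Chewi et al., 2023).

## 5 LOWER BOUNDS ON THE TRACKING ERROR

**Theorem 5.1.** *For every $d\ge1$, graph, algorithm and agent $i$, some instance satisfying Assumptions 2.1–2.3 has*
$$\mathcal E_i\ge c\min\big\{LM,\ D_0L\nu+\sigma\sqrt{L\nu/n}\big\}.$$

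The main result is that a large fixed dimension changes both exponents.

**Theorem 5.2.** *Let $d\ge1000+8\log_2n$. For every graph, algorithm and agent $i$, some instance satisfying Assumptions 2.1–2.3 has*
$$\mathcal E_i\ge\frac{c}{\log^C(2n)}\min\Big\{LM,\ L\sqrt{D_0M\nu}+\Big(\frac{\sigma^2L^2M\nu}{n}\Big)^{1/3}\Big\}.$$

The hard function has a long hidden valley and is a sum of layers of very different heights. The adversary raises the layers one at a time, tallest first. A tall layer takes long to raise, but its geometry is correspondingly harder to discover. Only the last and shallowest layer lets the agents follow the valley efficiently. Raising it also removes every stationary point outside the far end of the valley, so the agents have little time to get there.

**Corollary 5.3.** *Suppose $D_0=\Theta(D)$. Up to powers of $\log(2n)$ and $\log(2M/\nu)$, the minimax tracking error of each agent is*

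- *$\min\{LM,\ DL\nu+\sigma\sqrt{L\nu/n}\}$ if $d\le3$, or if $d\le5$ and $\sigma^2\ge nLM$;*
- *$\min\{LM,\ L\sqrt{DM\nu}+(\sigma^2L^2M\nu/n)^{1/3}\}$ if $d\ge1000+8\log_2n$.*

## 6 CONCLUSION

In very low dimension, the rate suggested by local regret is available in every round, up to logarithms. In large fixed dimension it is not, and on well-separated graphs discarding the past is nearly optimal.

**Future work.** We have not determined the rate for $4\le d<1000+8\log_2n$, except under large noise for $d\le5$. The constant $1000$ is not optimized. Graphs with $D_0\ll D$ are also left open.

## REFERENCES

Anonymous. Near-optimal decentralized online non-convex optimization. Submitted to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

arXiv:2612.39689. Gradient descent is optimal for nonconvex optimization when $d\ge7$.

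arXiv:2612.42959. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.

S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

I. Ekeland. On the variational principle. *J. Math. Anal. Appl.*, 1974.

Z. Guan, Y. Zhou, Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. *ICLR*, 2024.

N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

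Y. Lu, C. De Sa. Optimal complexity in decentralized training. *ICML*, 2021.

W. Ou, X. Wang. Tight heavy-tailed complexity bounds for optimizing Polyak–Łojasiewicz objectives. arXiv:2609.03990, 2026.

M. Overmars, J. van Leeuwen. Worst-case optimal insertion and deletion methods for decomposable searching problems. *Inf. Process. Lett.*, 1981.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

A. Simonetto, E. Dall'Anese, S. Paternain, G. Leus, G. Giannakis. Time-varying convex optimization: Time-structured algorithms and applications. *Proc. IEEE*, 2020.

A. Tyurin, P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

H. Zhou, M. Sugiyama, T. Suzuki. Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791, 2026.

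## A TRACKING ERROR ANALYSIS OF RDG AND PDT

If $h$ is $L'$-smooth and $|h|\le M'$, one gradient step shows that $\|\nabla h\|^2\le4L'M'$. Hence
$$\|\nabla f_t\|^2\le4LM,\qquad\|\nabla f_t-\nabla f_{t'}\|^2\le8L\nu|t-t'|. \tag{3}$$

### A.1 Proof of Theorem 4.1

Take $b=\lceil\max\{D,(\sigma^4/(n^2L^2M\nu))^{1/3}\}\rceil$ and $N=\lceil\sqrt{M/(\nu b)}\rceil$. By (3), it suffices to bound the error by $CL\sqrt{M\nu b}+\sigma^2/(nb)$. If $\nu b>M$, this also follows from (3). Otherwise $H\le3Nb\le6\sqrt{Mb/\nu}\le6M/\nu$.

Fix $t>H$ and consider the preceding epoch. By (3),
$$\mathbb E\|\hat{\mathbf g}_j-\nabla f_t(\mathbf x^j)\|^2\le16L\nu H+\sigma^2/(nb).$$
Smoothness gives
$$\|\nabla f_t(\mathbf x^j)\|^2\le2L\big(f_t(\mathbf x^j)-f_t(\mathbf x^{j+1})\big)+\|\hat{\mathbf g}_j-\nabla f_t(\mathbf x^j)\|^2 .$$
Averaging over $j$ bounds the error by $4LM/N+16L\nu H+\sigma^2/(nb)$, as required. □

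### A.2 Traps

**Lemma A.1.** *Let $f$ be $L$-smooth with $|f|\le M$. The initial trap is a trap for $f$. If (2) holds, refinement turns a trap of order $j$ into one of order $j-1$. The pivot of a trap of order $0$ has gradient norm at most $(J+1+\sqrt d)\epsilon$.*

*Proof.* Since $R_J\ge5M/\epsilon$, the initial margin in (1) is at least $\epsilon R_J/2-2M\ge\epsilon R_J/10$.

By (2), $\mathbf x'$ minimizes $f+P$ on $\Sigma\cup\{\mathbf x\}$ up to $\epsilon R_j/32$. Each face of $Q'$ either lies in $\partial Q$, or lies in $\Sigma$ at distance at least $R_j/8$ from $\mathbf x'$. The new margin is at least $\epsilon R_j(1/16-1/32)$ in the first case and $\epsilon R_j(1/8-1/32)$ in the second. Both are at least $\epsilon R_{j-1}/16$.

At order $0$, (1) shows that $f+P$ has a minimizer over $Q$ in the interior. There $\|\nabla f\|\le(J+1)\epsilon$. The pivot is within distance $\sqrt d\,\epsilon/L$ of that point. □

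### A.3 Values from Drifting Gradients

**Lemma A.2.** *Let $d\le5$, $1\le j\le J$ and $s=\sigma^2/(n\epsilon^2)$. Given $Q$ and $\mathbf x$, there is a list of at most*
$$CJ^4(2^j+s)\,2^{j(d-3)_+/2}$$
*points with the following property. Suppose they are queried in order during $[t-W,t]$, where $\nu W\le c\epsilon R_j/J$. Then an estimate $\hat f$, computed without reference to $t$, satisfies (2) for $f=f_t$ with probability at least $1-1/(JK)$. If $\sigma=0$, it always does.*

*Proof.* **Step 1: One segment.** Divide a segment of length $r$ equally by points $\mathbf p_0,\dots,\mathbf p_N$. Query $\mathbf p_0,\dots,\mathbf p_{N-1}$ in increasing rounds $t_0,\dots,t_{N-1}$, and form $\sum_l\langle\bar{\mathbf g}_{t_l},\mathbf p_{l+1}-\mathbf p_l\rangle$.

Its variance is at most $r^2\sigma^2/(nN)$. Its mean is within $Lr^2/N$ of $\sum_l[f_{t_l}(\mathbf p_{l+1})-f_{t_l}(\mathbf p_l)]$. By summation by parts, the last sum differs from $f_t(\mathbf p_N)-f_t(\mathbf p_0)$ by at most
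$$\nu\big[(t-t_{N-1})+(t-t_0)+(t_{N-1}-t_0)\big]\le2\nu W .$$
For $\eta\ge2\nu W$, take $N=\lceil Lr^2/\eta+4\sigma^2r^2/(n\eta^2)\rceil$. By Chebyshev's inequality the error is at most $3\eta$ with probability at least $3/4$. The median of $O(J)$ repetitions reduces the failure probability to $2^{-CJ}$.

**Step 2: One section.** Put nested grids of spacing $R_j2^{-l}$ on the section, for $0\le l\le l^*$. Here $l^*=j/2+O(1)$ is the least integer with $4^{l^*}\ge64d\,2^j$. Join each point of grid $l\ge1$ to a nearest point of grid $l-1$, and join the points of grid $0$ to $\mathbf x$. Level $l$ has $O(2^{l(d-1)})$ segments, each of length at most $\sqrt dR_j2^{-l}$.

Apply Step 1 with $\eta=\epsilon R_j/(384(l^*+1))$. Summing along segments gives every grid value to within $\epsilon R_j/128$. Multilinear interpolation adds at most $LdR_j^24^{-l^*}/2\le\epsilon R_j/128$. Each section keeps its own continuous interpolant, and we set $\hat f(\mathbf x)=0$. A union bound over the segments gives the stated probability.

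A segment of level $l$ needs at most $CJ^3(2^j+s)4^{-l}$ queries, repetitions included. The total is at most $CJ^3(2^j+s)\sum_{l\le l^*}2^{l(d-3)}$, which gives the stated count. □

### A.4 Proof of Theorem 4.2

Set
$$\epsilon^2=C\log^6(2M/\nu)\big(DL\nu+\sigma\sqrt{L\nu/n}+LM(\nu/M)^{a_d}\big).$$
If this exceeds $LM$, then (3) proves the theorem for any choice of parameters. Otherwise $J\le C\log(2M/\nu)$. For a large enough constant in $\epsilon^2$,
$$\tau:=\lfloor c\epsilon^2/(L\nu J)\rfloor\ge CJ^5\big(D+K^{(d-3)_+/2}+s\big). \tag{4}$$

We first check that the schedule is feasible. A block of order $j-1$ starting at $a$ has a parent starting at some $a'\le a$. The parent's trap is ready by round $a'-\tau_j\le a-2\tau_{j-1}$, when it is needed. Jobs of the same order have disjoint windows, and jobs of different orders use different rounds. The job therefore has at least $(\tau_{j-1}-2D)/J-1$ queries whose answers arrive in time. Since $2^{j(d-3)_+/2}\le\min\{2^j,CK^{(d-3)_+/2}\}$, (4) shows that this suffices for Lemma A.2.

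Fix $t\ge2\tau_J$, and note that $\tau_J=O(M/\nu)$. The decision in round $t$ comes from $J$ successive refinements. The refinement of the order-$j$ trap uses rounds in $[t-3\tau_{j-1},t]$, so Lemma A.2 applies to the single function $f_t$. With probability at least $1-1/K$, all the refinements succeed, and Lemma A.1 bounds the squared gradient by $CJ^2\epsilon^2$. Failure contributes at most $4LM/K=4\epsilon^2$, and does not occur if $\sigma=0$. □

## B LOWER BOUNDS ON THE TRACKING ERROR

Both instances repeat independent random cycles, each with one distinguished round, its *deadline*. It suffices to bound the expected error at each deadline. Indeed, the errors are bounded by (3), so the reverse Fatou lemma gives a fixed instance whose tracking error is at least that bound. Earlier cycles count as part of the algorithm's randomness.

### B.1 Proof of Theorem 5.1

For an integer $q\ge1$, let $A=\min\{M,q\nu\}/4$ and $\omega^2=L/(4A)$. Draw one of $A\sin(\omega x_1)$ and $A\cos(\omega x_1)$ uniformly. Raise the global loss linearly from zero to this function in $q$ rounds, the last being the deadline, and then lower it again.

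At every point the two squared gradients sum to $LA/4$. So if the agent's views under the two choices have total variation distance at most $1/2$, its expected error is at least $LA/16$.

*Network term.* One set $S_b$ is at distance at least $D_0/2$ from $i$. Give its agents $n/|S_b|\le4$ times the global loss, and give the others zero. With $q=\lceil D_0/2\rceil$, no information reaches $i$ before it decides. For $n=1$ take $q=1$.

*Noise term.* Give all agents the global loss, and add $N(0,\sigma^2)$ noise to the first coordinate of each gradient. With $q=\lceil\sigma/\sqrt{nL\nu}\rceil$, the Kullback–Leibler divergence is at most $n(q-1)LA/(4\sigma^2)\le1/8$. Pinsker's inequality completes the proof. □

### B.2 A Layered Hard Function

**Scales.** Let $m=120+\lceil\log_2n\rceil$. Let $h_0$ be the least power of two that is at least $C_0m^{10}$, for a sufficiently large universal $C_0$. Let $h_{k+1}$ be the least power of two that is at least $h_k^{1.1}$. Put $w_k=h_k^{0.6}$ and $e_k=h_{k-1}$. Comparing exponents gives, for $k\ge1$,
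$$\max\Big\{\frac{h_{k+1}}{w_k^2},\frac{w_{k+2}^2}{w_ke_k},\frac{e_k}{h_k},\frac{64w_k}{w_{k+1}}\Big\}\le h_k^{-1/20},\qquad\sum_kh_k^{-1/20}\le\frac{2C_0^{-1/20}}{\sqrt m}. \tag{5}$$
From here on, $K\ge24h_1$ is an integer to be chosen. Let $\ell\ge2$ be least with $h_\ell\ge4K$.

**Keys.** Points are $(z,\mathbf y)\in\mathbb R\times\mathbb R^{4m}$. The vector $\mathbf y$ consists of four *registers* $\mathbf y^r\in\mathbb R^m$, indexed by $r\in\{0,1\}^2$.

A *key* is a pair $\kappa=(k,p)$ of integers with *level* $1\le k\le\ell$ and $0\le ph_k<h_\ell$. Its *phase* is $[a,b)=[ph_k,(p+1)h_k)$. Inclusion of phases makes the keys a tree with root $(\ell,0)$.

The key's own register is $(k,p)\bmod2$. Its projection $P_\kappa$ deletes register $(k,p+1)\bmod2$, except that $P_\kappa=I$ for the root. Its vector $\mathbf u_\kappa$ is zero if $p=0$. Otherwise $\mathbf u_\kappa$ is independent and uniform in the ball of radius $w_{k+1}/32$ in the key's own register.

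Fix a $C^2$ function $\theta$ that is $0$ on $(-\infty,1]$, is $1$ on $[2,\infty)$, and has $\theta'>0$ in between. Define
$$\mu_\kappa=\theta\big(\tfrac{z-a}{e_k}+3\big)-\theta\big(\tfrac{z-b}{e_k}-1\big),\quad\alpha_\kappa=\theta\big(\tfrac{z-a}{e_k}+2\big),\quad\beta_\kappa=1-\theta\big(\tfrac{z-b}{e_k}\big).$$
As $z$ increases, these change in the following order:

1. $\mu_\kappa$ rises on $[a-2e_k,a-e_k]$.
2. $\alpha_\kappa$ rises on $[a-e_k,a]$.
3. $\beta_\kappa$ falls on $[b+e_k,b+2e_k]$.
4. $\mu_\kappa$ falls on $[b+2e_k,b+3e_k]$.

Let $\gamma_k(z)=\sum\mu_\kappa(z)\mathbf u_\kappa$, summed over keys of level at least $k$. The valley follows $\gamma=\gamma_1$. At most two keys per level contribute at any $z$, so (5) gives
$$\|\gamma_j-\gamma_k\|\le w_k/8\ \ (j\le k),\qquad\|\gamma_k'\|\le Ch_k^{-1/20},\qquad\|\gamma_k''\|\le1/w_k. \tag{6}$$

**Tubes.** For each key $\kappa$ and each integer $0\le s\le2K$, define the factors
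$$\phi_\kappa=1-\alpha_\kappa\,\theta\Big(\frac{\beta_\kappa\|P_\kappa(\mathbf y-\gamma_k)\|}{w_k}\Big),\qquad\psi_s=1-\theta\Big(\frac{\beta_s\|\mathbf y-\gamma\|}{w_1/4}\Big),$$
where $\beta_s=1-\theta(2(z-s)/e_1)$. A key *acts on* $s$ if $s$ is at least the left endpoint of its parent's phase. The root acts on every $s$. If a key acts on $s$, so do its ancestors.

For $k\ge1$, let $\chi_s^k$ be the product of the $\phi_\kappa$ over keys of level at least $k$ that act on $s$. Let $\chi^0_s=\psi_s\chi^1_s$. We call these functions *tubes*. With $\eta(u)=\int_{-\infty}^u(1-|v-1|)_+\,dv$, set
$$U_k=(1-\theta(z/K))\sum_{s=0}^{2K}\eta(z-s)\chi_s^k,\qquad\Delta_k=U_k-U_{k+1}.$$
The function $U_\ell$ is not random. Finally, let $\Phi'(u)=\max\{-1,\min\{u,1\}\}$ and
$$g=\Phi(z-2)+\sum_{l=1}^{4m}\Phi(y_l)-2U_0 .$$

**Lemma B.1.** *For every choice of the key vectors:*

1. *Each $U_k$ is $C$-smooth, takes values in $[0,3K]$, has $\|\nabla U_k\|\le CK$, and vanishes outside $[0,2K]\times\{\|\mathbf y\|\le2K\}$.*
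2. *$|\Delta_k|+\|\nabla\Delta_k\|\le Ch_{k+1}$ for $0\le k<\ell$.*
3. *If $\|\nabla g(z,\mathbf y)\|<1/4$, then $K<z<2K$ and $\|\mathbf y-\gamma(z)\|<w_1/2$.*

*Proof.* **Step 1: Confinement.** We only need $0\le s\le z\le2K$. Write each factor as $1-\alpha\theta(\xi)$ with $\xi=\beta\|\mathbf v\|/w$. Treat $\psi_s$ as having level $1$ and $\alpha=1$.

Suppose $\beta_\kappa$ is falling at $z$. Since $2e_k\le e_{k+1}$, the parent and grandparent of $\kappa$ have $\alpha=\beta=1$ there. Together their projections retain all four registers. If the parent is the root, it does so alone. By (6), on the support of any tube containing $\phi_\kappa$,
$$\|\mathbf v\|\le5w_{k+2}\quad\text{while }\beta\text{ is falling}. \tag{7}$$
The same holds for $\psi_s$, using the level-1 key whose phase contains $s$ and its parent.

**Step 2: Regularity.** Where $1\le\xi\le2$ we have $\|\mathbf v\|\ge w$. Also $|\beta'|\le C/e_k$, $|\beta''|\le C/e_k^2$ and $w_{k+2}\le e_k$. So by (6) and (7), on the support of its tube, a level-$k$ factor has gradient at most $C/w_k$ and Hessian at most $C/w_k^2$.

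Call a factor *active* at $z$ if it is not identically $1$ near $z$. Each tube has $O(1)$ active factors per level. A tube whose lowest active level is $k$ therefore obeys the same derivative bounds.

A level-$k$ key factor is active in tube $s$ only if $z-s\le2h_{k+1}$, and $\psi_s$ is active only if $z-s\le e_1$. The Hessians of the tubes thus sum to at most $C\sum_kh_{k+1}/w_k^2\le C$. Derivatives of $\eta$ affect at most three tubes, and the cutoff's derivatives are $O(1/K)$. This proves smoothness. At most $3h_{k+1}$ tubes contribute to $\Delta_k$ at a point, which proves item 2. The root factor and $w_\ell\le K$ give the support.

**Step 3: Monotonicity.** At a given point, let $X$ be the direction whose component in register $r$ is the unit vector along $\mathbf y^r-\gamma^r(z)$, or zero if that difference vanishes. Then $\|X\|\le2$. We also write $X$ for the derivative in this direction. Put $\delta=1/(16\sqrt m)$.

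Consider a factor with $1<\xi<2$ in a tube that is positive at the point. By (6), $\langle X,\mathbf v\rangle\ge\|\mathbf v\|-3w/8\ge\|\mathbf v\|/2$. Hence $X\xi\ge\beta/(2w)$. Since $\beta\ge w/\|\mathbf v\|$, (5)–(7) give
$$|\partial_z\xi|\le\frac\beta w\Big(\frac{|\beta'|\,\|\mathbf v\|^2}{w}+\|\gamma_k'\|\Big)\le\frac{\beta}{w}\,Ch_k^{-1/20}\le\delta X\xi .$$
We have $\alpha'\ge0$, and a tube has zero gradient wherever it vanishes. The product rule yields
$$X\chi_s^0\le0,\qquad(\partial_z+\delta X)\chi_s^0\le0. \tag{8}$$
Moreover, $(\partial_z-\delta X)\psi_s\ge0$ wherever $\chi_s^0>0$.

**Step 4: The gradient.** Let $\psi=1-\theta(4\|\mathbf y-\gamma\|/w_1)$. Where $\psi>0$, (6) shows that every $\phi_\kappa$ equals $1$ nearby. Hence $\chi_s^0=\psi$ whenever $0\le z-s\le e_1/2$. Also $\sum_s\eta'(z-s)=\min\{z_+,1\}$ for $z\le2K$. For $z\ge2K$ we simply have $\partial_zg=1$.

Suppose $z\le e_1/2$. Then $\gamma=0$ and $U_0=\psi\sum_s\eta(z-s)$. If some $|y_l|\ge1$, then $|\partial_{y_l}g|\ge1$. Otherwise $\psi=1$, and $\partial_zg=\Phi'(z-2)-2\min\{z_+,1\}\le-1$.

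Suppose $e_1/2<z<2K$. We have $|X\sum_l\Phi(y_l)|\le4\sqrt m=1/(4\delta)$.

- If $\psi\le1/8$, then (8) and the monotonicity of the cutoff give $(\partial_z+\delta X)g\ge3/4-2\psi\ge1/2$.
- If $\psi\ge7/8$ and $z\le K$, then $\chi_s^0=\psi_s$ nearby. So $(\partial_z-\delta X)g\le5/4-2\psi\le-1/2$.
- If $1/8<\psi<7/8$ and $z\le K$, then $-X\psi\ge c/w_1$. At least $e_1/4$ tubes equal $\psi$ and have $\eta=1$. So $Xg\ge ce_1/w_1-4\sqrt m\ge1$.

Each of these directions has norm at most $2$, which proves item 3. □

### B.3 The Valley Stays Hidden

Choose $C^2$ functions $\lambda_0,\lambda_1\ge0$ of $z$ with sum $1$ and first two derivatives $O(1/h_1)$. We require $\lambda_b=1$ on the second half of each level-1 phase with $p\equiv b\pmod2$.

A query of *depth* $k\ge1$ returns the values and gradients of $U_k,\dots,U_\ell$ at a point. A query of depth $0$ has a *color* $b\in\{0,1\}$. It returns the depth-1 answer together with the value and gradient of $\lambda_b\Delta_0$. The *current color* is that of the latest depth-0 query, and is initially $0$.

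Let $\pi_k=(64w_k/w_{k+1})^m$. By (5), $\pi_k\le h_k^{-6}n^{-2}$, so
$$\sum_{k\ge1}2^k\pi_kh_{k+1}^4\le1/(4n^2). \tag{9}$$

**Lemma B.2.** *Consider a sequential randomized algorithm. Suppose that, in expectation, it makes at most $N_k$ queries of depth at most $k$ and changes color at most $A$ times. If*
$$K\ge8h_1\Big(3+A+4\sum_{k=1}^{\ell-1}\pi_kh_{k+1}N_k\Big),$$
*then its output satisfies $\|\nabla g\|\ge1/4$ with probability at least $1/2$.*

*Proof.* **Step 1: A frontier.** Call the midpoint of a level-1 phase *good* if, for every level $k$, it is more than $4e_k$ from all positive multiples of $h_k$. The excluded intervals for $k\ge2$ have endpoints in $2h_1\mathbb Z$. Consecutive good points therefore belong to phases of alternating parity. These intervals cover length at most $8K\sum_ke_k/h_k$ in $[0,K/2]$. So $[0,K/2]$ contains at least $K/(4h_1)$ good points.

We maintain a good point $Z$ whose phase parity differs from the current color, starting at the first such point. Every key whose phase starts by $Z$ is *revealed*, meaning that its vector is given to the algorithm. When the color changes, $Z$ moves to the next good point before the query is answered. We stop if $Z>K/2$.

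For a query $(z,\mathbf y)$, to *test* a level-$k$ key $\kappa$ with register $r$ is to ask whether
$$\|\mathbf y^r-\gamma^r_{k+2}(z)-\mathbf u_\kappa\|\le2w_k .$$
If the test fails and $z$ precedes the end of the key's phase, then $\phi_\kappa=1-\alpha_\kappa$ at the query, in value and gradient.

**Step 2: Failed tests determine the answer.** We may assume $0\le z\le2K$, since otherwise the answer is zero. We use the following observation.

(∗) Suppose $z>Z$ lies in the same level-$(k+1)$ phase as $Z$. Suppose the test of the level-$k$ key whose phase contains $z$ fails. Then the values and gradients of the tubes $\chi_s^{k+1}$ determine those of all $\chi_s^j$ with $j\le k$.

To see this, let $a'$ be the start of that level-$(k+1)$ phase. If $s\ge a'$, the tested key acts on $s$, and the tube vanishes. If $s<a'$, every key of level at most $k$ that acts on $s$ has a phase ending by $a'$. Since $z>a'+4e_{k+1}$, those factors and $\psi_s$ equal $1$ nearby. This proves (∗).

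Now let $k$ be the highest level of an unrevealed key whose phase starts by $z+2e_k$. If there is none, or if the depth exceeds $k$, the revealed keys determine the answer. Otherwise $z>Z$, the two points share a level-$(k+1)$ phase, and all tubes $\chi_s^{k+1}$ are known near the query. There are two cases.

- *The points lie in different level-$k$ phases.* Test the unrevealed level-$k$ key whose phase contains $z$, and apply (∗).
- *They lie in the same level-$k$ phase.* Test the next level-$k$ key. The current key's projection deletes that key's register, so a failure determines every $\chi_s^k$. If $k\ge2$ and the depth is below $k$, also test the level-$(k-1)$ key whose phase contains $z$, and apply (∗). This key is unrevealed because $z-Z>2e_k=2h_{k-1}$. If $k=1$ and the depth is $0$, then $\lambda_b$ vanishes near $z$ by the parity rule.

Each test asks whether one unrevealed vector lies in a ball with known center. A query makes at most one test at level $k$, and only if its depth is at most $k$ and $z-Z\le h_{k+1}$. If a test succeeds, move $Z$ to the first good point beyond $z$ with the right parity. This reveals the tested key and determines the answer.

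**Step 3: Counting.** Given the transcript, the unrevealed vectors are independent. Each is uniform on its original ball minus the balls of its failed tests. Each test ball has prior probability at most $\pi_k$.

The first $\lfloor1/(2\pi_k)\rfloor$ tests of a key therefore each succeed with conditional probability at most $2\pi_k$. By Markov's inequality, more tests occur with probability at most $2\pi_k$ times the expected number of tests of that key. A key has at most one success. So the expected number of successes at level $k$ is at most $4\pi_k$ times the expected number of tests at that level. Each such success passes at most $h_{k+1}$ good points.

Treat the output as one more query, of depth $1$. By (9), the expected final rank of $Z$ among good points is at most $3+A+4\sum_k\pi_kh_{k+1}N_k$. Thus $\Pr(Z>K/2)\le1/2$.

Finally, suppose the output has $\|\nabla g\|<1/4$ while $Z\le K/2$. By Lemma B.1, $z>K$ and $\|\mathbf y-\gamma(z)\|<w_1/2$. Step 2 then tests a key whose phase contains $z$. By (6) this test succeeds, and $Z$ passes $K/2$. □

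### B.4 Proof of Theorem 5.2

**Step 1: Bounded losses.** We use $8m+2\le1000+8\log_2n$ coordinates and ignore any others. Let $\Lambda=CK$ be sufficiently large. Let $\bar\Phi$ be even and $2\Lambda$-periodic, with $\bar\Phi(0)=0$ and $\bar\Phi'(u)=\min\{u,1,\Lambda-u\}$ on $[0,\Lambda]$.

For each $\mathbf c\in\Lambda\mathbb Z^{8m+2}$, choose a set $I$ of $4m+1$ indices on which $c_l/\Lambda$ has a common parity $\iota$. On the cube $\|\mathbf x-\mathbf c\|_\infty\le\Lambda/2$, write $(z-2,\mathbf y)=(\mathbf x-\mathbf c)_I$ and define
$$F[U](\mathbf x)=\sum_l\bar\Phi(x_l)-2(-1)^\iota\,U(z,\mathbf y)\prod_{l\notin I}\Big(1-\theta\big(6|x_l-c_l|/\Lambda\big)\Big).$$
For each loss used below, the second term vanishes near the boundary of the cube. By Lemma B.1, $|F[U]|\le CmK$ and $F[U]$ is $L_0$-smooth with $L_0=Cm$.

If $|x_l-c_l|\ge\Lambda/6$ for some $l\notin I$, then $|\partial_lF[U_0]|\ge1-CK/\Lambda\ge1/2$. Otherwise $\nabla_IF[U_0]=(-1)^\iota\nabla g$. So a point with $\|\nabla F[U_0]\|<1/4$ yields one with $\|\nabla g\|<1/4$. A gradient of $F[U]$ is determined by one value and gradient of $U$.

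**Step 2: One cycle.** Draw fresh key vectors and start from $U^t=U_\ell$. For $k=\ell-1,\dots,0$, *stage $k$* moves $U^t$ linearly from $U_{k+1}$ to $U_k$ in $qh_{k+1}$ rounds. The last round of stage $0$ is the deadline. The stages are then reversed, back to $U_\ell$. The global loss is
$$f_t(\mathbf x)=\frac{L_0\epsilon^2}{L}F[U^t]\Big(\frac{L\mathbf x}{L_0\epsilon}\Big),\qquad q=\Big\lceil\frac{Cm\epsilon^2}{L\nu}\Big\rceil .$$
It is $L$-smooth. By Lemma B.1, $U^t$ changes by at most $C/q$ per round, so the drift is at most $\nu$. The loss is bounded by $M$ provided that
$$Cm^2K\epsilon^2\le LM. \tag{10}$$
Whenever Lemma B.2 applies, the expected error at the deadline is at least $\epsilon^2/32$. Up to the deadline, layer $\Delta_k$ is present for at most $2qh_{k+1}$ rounds.

**Step 3: The network term.** Use exact gradients. Before stage $0$, all agents hold the global loss. During stage $0$, agents in $S_b$ use $(n/|S_b|)\lambda_b\Delta_0$ in place of $\Delta_0$, and all other agents use zero in its place. The average is unchanged, and the local losses obey the bounds of Step 2 after adjusting constants.

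Cut stage $0$ into groups of $D_0$ rounds. Call the query of agent $i'$ in the $j$th round of a group *late* if $\operatorname{dist}(i',S_1)<j$. All queries of $S_1$ are late, and none of $S_0$ are. Information travels one edge per round, so within a group only late queries can depend on late answers.

A sequential algorithm can therefore simulate each group by running the other queries first and the late ones afterwards. It changes color at most twice per group. Thus
$$A\le2qh_1/D_0+2,\qquad N_k\le4nqh_{k+1}.$$
For $n=1$, the agent holds the global loss, and two colored queries per round give the same bounds.

By (9) and $D_0\le n$, Lemma B.2 applies with $K=\lceil Ch_1^2(1+q/D_0)\rceil$. Since $h_1\le Cm^{11}$, condition (10) holds for
$$\epsilon^2=cm^{-C}\min\{LM,\ L\sqrt{D_0M\nu}\}.$$

**Step 4: The noise term.** Let $E=(\sigma^2L^2M\nu/n)^{1/3}$. We may assume $E\ge L\nu$, since otherwise Step 3 already proves the theorem. Give every agent the global loss.

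Write $U^t=U_\ell+\sum_ka_k(t)\Delta_k$ with $0\le a_k(t)\le1$. At each query, the oracle multiplies $a_k(t)$ by $\zeta_k/p_k$ and returns the resulting gradient. The $\zeta_k$ are fresh independent Bernoulli variables with means
$$p_k=\min\{1,\ C2^kh_{k+1}^2\epsilon^2/\sigma^2\}.$$
This oracle is unbiased. By Lemma B.1, its variance is at most $\sigma^2$ when the constant in $p_k$ is large.

The simulating algorithm draws the $\zeta_k$ itself. It queries at the least depth $k$ with $a_k(t)\zeta_k\ne0$, using both colors at depth $0$. If there is no such $k$, it needs no query. Hence
$$N_k\le Cnq\,2^kh_{k+1}^3\epsilon^2/\sigma^2\quad(k\ge0),\qquad A\le N_0 .$$
By (9), Lemma B.2 applies with $K=\lceil Ch_1^4(1+nq\epsilon^2/\sigma^2)\rceil$. Condition (10) then follows from
$$Cm^C\Big(\epsilon^2+\frac{n\epsilon^4}{\sigma^2}+\frac{n\epsilon^6}{\sigma^2L\nu}\Big)\le LM .$$
We have $nE^3/(\sigma^2L\nu)=LM$ and $nE^2/\sigma^2\le LM$. So this holds for $\epsilon^2=cm^{-C}\min\{LM,E\}$.

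Taking the better of Steps 3 and 4, and using $m\le C\log(2n)$, proves the theorem. □
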